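# The Exact Pathwise Sample Complexity of Finding a Good Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-armed bandit problem in which $m$ of $n$ coins have a known bias $p_1$, the others have a known bias $p_0<p_1$, and a coin of the first kind must be found with probability at least $1-\delta$. For one such instance, Mannor and Tsitsiklis (2004) determined the number of trials needed on the worst sample path, up to a multiplicative constant. We show that for every instance this number is asymptotic to $\log(1/\delta)/\Gamma$, for an explicit $\Gamma$. Whenever $\Gamma$ is below the Chernoff information of the two biases, we determine it up to an *additive* constant. These bounds are attained by always trying the most promising coin if $p_0+p_1\ge1$, and the second most promising coin otherwise. In the latter case it is equally good to leave one coin untried. Finally, we find the exact error exponent for selecting $k$ coins of which at least $r$ must be good.

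## 1. Introduction

In the exploration version of the multi-armed bandit problem, a policy tries the arms for a while and then commits to one of them. Its cost can be measured by the expected number of trials, or by the largest number over all sample paths. Mannor and Tsitsiklis (2004, Section 7) found that these measures separate when the biases are known up to a permutation. With one coin of bias $1/2+\varepsilon$ and $n-1$ coins of bias $1/2-\varepsilon$, an error probability $\delta$ costs $\Theta((n+\log(1/\delta))/\varepsilon^2)$ trials in expectation, and $\Theta((n/\varepsilon^2)\log(1/\delta))$ trials pathwise.

Their pathwise upper bound comes from a policy that ignores the known biases. How should this knowledge be used under a hard limit on the number of trials, and what exactly is the resulting cost? We answer this question for every bias vector with two distinct values $0<p_0<p_1<1$. Let

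$$\Lambda(s)=\log\big(p_1^sp_0^{1-s}+(1-p_1)^s(1-p_0)^{1-s}\big),\tag{1}$$

and let $s^*$ be its minimizer. With one good coin among $n\ge3$, the pathwise complexity is asymptotic to $\log(1/\delta)/\Gamma$, where

$$\Gamma=\begin{cases}-\Lambda(\min\{1/n,s^*\}),&\text{if }p_0+p_1\ge1,\\ -\Lambda(a),\text{ with }a>0\text{ and }\Lambda(a)=\Lambda((n-1)a),&\text{if }p_0+p_1\le1.\end{cases}$$

The two lines correspond to different policies. In particular, when $p_0+p_1<1$, always trying the leading coin is suboptimal. Its error probability improves by an exponential factor if one coin is set aside at the start and never tried.

The closest earlier work is that of Castañon (1995). He considered one good arm and observation densities that are reflections of each other, which for coins means $p_0+p_1=1$. He showed that it is then exactly optimal to try either of the two most likely arms. For $n=3$, this symmetric problem amounts to sending one of three messages over a binary symmetric channel with feedback, whose exponent is due to Berlekamp (1964). Our lower bound, in which a phase with many competing hypotheses is followed by a phase with essentially two, is in the spirit of his converse. The idea of leaving one location unsearched comes from whereabouts search (Kadane, 1971), which is the limiting case $p_0=0$. Our results require neither symmetry nor a single good coin.

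For adaptive testing between two general hypotheses, the optimal exponent is a Chernoff information (Hayashi, 2009). For more hypotheses, Nitinawarat et al. (2013) gave upper and lower bounds, and used the symmetric three-coin problem to show that adaptivity helps. The exponent has since been expressed as a limit of multistage games (Komiyama et al., 2022) and through a Hamilton–Jacobi–Isaacs equation (Vijayan, 2025). A one-stage game determines it within a factor of two (Komiyama et al., 2025). These characterizations are not explicit, and they do not control subexponential factors.

Policies that try the first or the second ranked arm were introduced for the *expected* number of trials by Cohen and Zhao (2015). We use the same sampling rules, but the choice between them is different under the pathwise criterion.

### Paper Outline

Section 2 defines the problem and the exponent $\Gamma$. Section 3 contains our central result, a lower bound on the error probability of every policy. Section 4 gives two policies that match it. Section 5 treats the selection of several coins, and Section 6 lists what remains open.

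## 2. Problem Definition

There are $n$ coins. Those in an unknown set $A$ of size $m$, where $1\le m<n$, are *good* and have bias $p_1$. The others are *bad* and have bias $p_0$. A policy with budget $T$ chooses coins adaptively, possibly at random, makes at most $T$ independent trials on every sample path, and selects a set $I$ of $k$ coins. It errs if $|I\cap A|<r$. We assume that

$$\max\{1,k+m-n+1\}\le r\le\min\{k,m\},$$

so that both success and failure are possible.

Let $\delta^*(T)$ be the smallest achievable error probability, in the worst case over $A$. Let $T^*(\delta)=\min\{T:\delta^*(T)\le\delta\}$. For $k=r=1$, this is the pathwise sample complexity of Mannor and Tsitsiklis, with any accuracy $\varepsilon\le p_1-p_0$. By adding trials that are ignored, we may assume that exactly $T$ trials are made. All constants, including those in $O(\cdot)$, depend only on $n,m,k,r,p_0,p_1$.

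The *score* $X$ of a trial is $\log(p_1/p_0)$ for heads and $\log((1-p_1)/(1-p_0))$ for tails. Let $h=\max|X|$, and let $X_\tau$ be the score of trial $\tau$. The score $S_i(\tau)$ of coin $i$ is the sum of its trial scores up to time $\tau$. We rank the coins so that $S_{(1)}\ge\dots\ge S_{(n)}$, with any fixed rule for ties. We write $S_A=\sum_{i\in A}S_i$ and $Z_\tau=\sum_iS_i(\tau)$.

Let $\mu_0$ be the law of $X$ for a bad coin, and let $\mu_s(x)=\mu_0(x)e^{sx-\Lambda(s)}$. This law has mean $\Lambda'(s)$, and $\mu_1$ is the law for a good coin. We write $\mathbf P_A$ for the law of the history when $A$ is the good set, and $\mathbf P_s,\mathbf E_s$ when every trial has law $\mu_s$.

The function $\Lambda$ is strictly convex and vanishes at 0 and 1. The Chernoff information is $C=-\Lambda(s^*)$. For $\gamma\in[0,C]$, let $a\le s^*\le b$ be the solutions of $\Lambda(s)=-\gamma$, and let $u=\min\{a,1-b\}$. Each of $a$, $1-b$, and $u$ is continuous and strictly increasing in $\gamma$, and vanishes at $\gamma=0$. We define $\Gamma$ as the largest $\gamma\in[0,C]$ for which

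$$(n-k)a+u\le m-r+1,\qquad k(1-b)+u\le k-r+1.\tag{2}$$

If $r=1$, the second inequality always holds, because $u\le b$.

**Lemma 1** *If $p_0+p_1>1$, then $\Lambda(s)<\Lambda(1-s)$ for $0<s<1/2$, and $s^*<1/2$, and $a<1-b$ for every $\gamma>0$. The three inequalities are reversed if $p_0+p_1<1$, and are equalities if $p_0+p_1=1$.*

**Proof** The log-odds of heads under $\mu_s$ is $\theta_s=(1-s)\theta_0+s\theta_1$, and $\Lambda''(s)=(\theta_1-\theta_0)^2/(4\cosh^2(\theta_s/2))$. For $s<1/2$, the difference

$$\theta_{1-s}^2-\theta_s^2=(1-2s)(\theta_1-\theta_0)(\theta_0+\theta_1)$$

has the sign of $p_0+p_1-1$. If this sign is positive, then $\Lambda(1-s)-\Lambda(s)$ is strictly concave on $[0,1/2]$ and vanishes at both ends. It is therefore positive inside, and its derivative $-2\Lambda'(1/2)$ at $1/2$ is negative. Thus $s^*<1/2$. Also $\Lambda(1-a)>\Lambda(a)=\Lambda(b)$, which gives $1-a>b$. The other cases follow in the same way. □

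From now on, $a,b,u$ are evaluated at $\gamma=\Gamma$. For every fixed sequence $s_1,\dots,s_T\in\{a,b\}$, we have

$$\mathbf E_0\Big[\exp\sum_\tau s_\tau X_\tau\Big]=e^{-\Gamma T}.\tag{3}$$

The error probability is governed by the following function of the final scores:

$$g=\sum_{i=1}^{r-1}S_{(i)}(T)+\sum_{i=k+1}^{k+m-r+1}S_{(i)}(T).$$

**Lemma 2** *A policy that selects the $k$ highest ranked coins can err only if $S_A(T)\le g$, and its error probability is at most $\mathbf E_0[e^g]$. If $r=1$, every policy has worst-case error probability at least $\binom nm^{-1}\mathbf E_0[e^g]$.*

**Proof** We have $d\mathbf P_A/d\mathbf P_0=e^{S_A(T)}$. A set of $m$ coins with fewer than $r$ members among the top $k$ has total score at most $g$. This proves the first claim. If $r=1$, the error probabilities sum over $A$ to $\mathbf E_0\sum_{A:A\cap I=\emptyset}e^{S_A(T)}$. The $m$ highest scores outside $I$ add up to at least $g$, which proves the second claim. □

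## 3. A Lower Bound on the Error Probability

We take $r=1$ in this section. We allow $k>1$ because Section 5 needs it.

**Theorem 3** *Let $r=1$. There is a constant $c>0$ such that the following hold for every $T\ge1$.*

*(a) If $\Gamma<C$ and $k=1$, then $\delta^*(T)\ge ce^{-\Gamma T}$.*

*(b) If $\Gamma<C$, then $\delta^*(T)\ge ce^{-\Gamma T}/T$.*

*(c) In all cases, $\delta^*(T)\ge\exp(-CT-T^{1/3}/c)$.*

**Proof** By Lemma 2, it suffices to bound $\mathbf E_0[e^g]$. By conditioning on the randomization, we may fix a deterministic policy.

For (c), we use a result of Mogul'skii (1974). If $Z$ is a random walk whose steps have mean zero and finite positive variance, then as $T\to\infty$,

$$\log\mathbf P\Big(\max_{\tau\le T}|Z_\tau|\le T^{1/3}\Big)=-\Theta(T^{1/3}).\tag{4}$$

We have $\mathbf E_0[e^g]=e^{-CT}\mathbf E_{s^*}[e^{g-s^*Z_T}]$. Draw $T$ scores from $\mu_{s^*}$ for each coin in advance. By (4), all $n$ walks stay within $T^{1/3}$ of zero with probability $e^{-O(T^{1/3})}$, and then $|g-s^*Z_T|\le2nT^{1/3}$. This proves (c) for large $T$. Small $T$ is covered by decreasing $c$.

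Assume now that $\Gamma<C$. Then $a<s^*<b$, and

$$(n-k)a+u=m,\qquad a+u<1.\tag{5}$$

These relations imply that $u<1/2$ and $n>k+m$.

We construct unfavorable histories in two phases. At first, every trial has law $\mu_a$. Then the $k$ leading coins and the next $m$ coins drift towards each other. The time of the switch is chosen by looking at the future outcomes, so that the gap between the two groups lasts just long enough.

*The second phase.* For a switch at time $\tau$, let $B$ be the top $k$ coins at that time, let $G$ be the next $m$, and let $R$ be the rest. Note that $R$ is nonempty. Define

$$d_\tau=S_{(k)}(\tau)-S_{(k+1)}(\tau),\qquad D_\tau=S_{(k+1)}(\tau)-S_{(n)}(\tau).$$

The *progress* of a later trial is $Y=-X$ for a coin in $B$, and $Y=X$ for a coin in $G$. *Tilting by $v$* means using the law $\mu_v$ in $B$, or the law $\mu_{1-v}$ in $G$. Put $\Lambda_B(v)=\Lambda(v)$ and $\Lambda_G(v)=\Lambda(1-v)$. In a block $J\in\{B,G\}$ tilted by $v$, the mean progress is $-\Lambda_J'(v)$. The log-likelihood ratio of one trial, between $\mathbf P_G$ and the tilted law, is

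$$vY+\Lambda_J(v).\tag{6}$$

Call $B$ *tight* if $p_0+p_1\ge1$, and call $G$ *tight* if $p_0+p_1\le1$. A block among $B,G$ that is not tight is *slack*. Write $\Lambda_{\rm ti}$ and $\Lambda_{\rm sl}$ for the corresponding functions. If both blocks are tight, their functions coincide, and so do their laws of progress. By Lemma 1, $\Lambda_{\rm ti}(u)=-\Gamma$. Let

$$\xi=-\Lambda_{\rm ti}'(u)>0,\qquad\rho=\Gamma-u\xi.$$

The tangent to $\Lambda_{\rm ti}$ at $u$ is $v\mapsto-\rho-\xi v$. Strict convexity and $\Lambda_{\rm ti}(0)=0$ give $\rho>0$.

**Lemma 4** *If there is a slack block, there is some $v\in(0,1)$ for which $\xi'=-\Lambda_{\rm sl}'(v)$ and $\rho'=-\Lambda_{\rm sl}(v)-v\xi'$ satisfy $0<\xi'<\xi$ and $0\le\rho'<\rho$.*

**Proof** On $[0,1/2]$ we have $\Lambda_{\rm sl}(v)\ge\Lambda_{\rm ti}(v)\ge-\rho-\xi v$. The first inequality is strict at $v=u$, by Lemma 1, and the second is strict elsewhere. On $(1/2,1]$,

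$$\Lambda_{\rm sl}(v)=\Lambda_{\rm ti}(1-v)\ge-\rho-\xi(1-v)>-\rho-\xi v.$$

So the minimum of $\Lambda_{\rm sl}(v)+\xi v$ over $[0,1]$ exceeds $-\rho$. It is attained at some $v_0<1$, since the derivative at 1 is positive. If $v_0>0$, then $\xi'=\xi$ and $\rho'<\rho$ at $v_0$. If $v_0=0$, then $0<\xi'\le\xi$ and $\rho'=0$ there. In either case, take $v$ slightly larger than $v_0$. Convexity gives $\rho'\ge0$. □

If there is no slack block, set $\xi'=\xi/2$ and $\rho'=0$, and ignore all references to slack trials. Let

$$\eta=\tfrac13\min\{\xi',\ \xi-\xi',\ \rho-\rho'\}.$$

*A coupling of all switching times.* Take three independent i.i.d. sequences:

- progress values $Y_1,\dots,Y_T$ of a tight block tilted by $u$, with partial sums $W_i$;
- progress values $Y_1',\dots,Y_T'$ of the slack block tilted by $v$, with partial sums $W_i'$;
- scores with law $\mu_0$.

The *base run* feeds the policy i.i.d. scores $X_1,\dots,X_T$ with law $\mu_a$. If $B$ is tight, then $u=a$, and we take $X_\tau=-Y_{T-\tau+1}$. Otherwise we draw these scores independently of everything else.

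*Run $\tau$* copies the base run for $\tau$ trials. After that, successive trials in tight blocks have progress $Y_{T-\tau},Y_{T-\tau-1},\dots$, in this order. Successive slack trials have progress $Y_1',Y_2',\dots$, and trials in $R$ use the third sequence. No variable is used twice in one run, so each trial has the intended conditional law.

Let $H_\tau$ be the history of run $\tau$, let $Q_\tau$ be its law, and let

$$L_\tau=e^{g(H_\tau)}\,\mathbf P_0(H_\tau)/Q_\tau(H_\tau).$$

If $\omega_0,\dots,\omega_T$ are nonnegative functions of the history whose sum is at most 1, then

$$\mathbf E_0[e^g]\ge\sum_\tau\mathbf E_0[\omega_\tau e^g]=\mathbf E\Big[\sum_\tau\omega_\tau(H_\tau)L_\tau\Big]\ge\mathbf E[\omega_\sigma(H_\sigma)L_\sigma]\tag{7}$$

for any random index $\sigma$. We take

$$\sigma=\min\{\tau:d_\tau\ge W_{T-\tau}\text{ in the base run}\},\qquad t=T-\sigma.$$

This is well defined because $d_T\ge0=W_0$. Consider the following events.

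- $\mathcal E_1$: no coin score in the base run ever exceeds $K$.
- $\mathcal E_2$: for all $i\le T$, both $|W_i-\xi i|$ and $|W_i'-\xi'i|$ are at most $\eta i+K$.
- $\mathcal E_3$: in run $\sigma$, whenever a coin in $B\cup G$ has been tried $i$ times since the switch, its total progress is at least $\eta i-K'$.

**Lemma 5** *There are constants $K,K'$ for which $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1/2$.*

**Proof** Since $\Lambda(a)=\Lambda(b)$, each $e^{(b-a)S_i(\tau)}$ is a martingale in the base run. By the maximal inequality, $\mathcal E_1$ fails with probability at most $ne^{-(b-a)K}$.

Next, consider a sum whose increments lie in an interval of length $2h$ and have conditional mean at least $\eta$. By Hoeffding's lemma, $\exp(-2\eta\cdot\text{sum}/h^2)$ is a supermartingale. So the sum ever falls below $-K$ with probability at most $e^{-2\eta K/h^2}$. Four applications of this fact bound the probability that $\mathcal E_2$ fails.

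The event $\{\sigma=\tau\}$ is determined by $X_1,\dots,X_\tau$ and $W_{T-\tau},\dots,W_T$. Condition on these variables, and reveal the rest of run $\tau$ one trial at a time. Suppose that the unused tight values are $Y_1,\dots,Y_l$. Then $W_l$ is known, and by exchangeability the next value has conditional mean $W_l/l$.

Stop when $W_l<2\eta l$ for the first time. Until then, every trial in $B\cup G$ has conditional mean progress at least $2\eta$. Apply the fact above to each coin, with increments equal to progress minus $\eta$. The inequalities in $\mathcal E_3$ then hold up to the stop, with $K$ in place of $K'$, except with probability $ne^{-2\eta K/h^2}$.

On $\mathcal E_2$ we have $W_l\ge5\eta l-K$, since $\xi\ge6\eta$. So $l\le K/(3\eta)$ at the stop, and at most $l$ trials remain. It suffices to take $K$ large and $K'=K+(h+\eta)K/(3\eta)$. □

Let $j$ be the number of trials after the switch in run $\sigma$ that are slack or belong to $R$.

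**Lemma 6** *There is a constant $\kappa>0$ such that, on $\mathcal E$, run $\sigma$ satisfies*

$$\min_{i\in B}S_i(\tau)-\max_{i\in G}S_i(\tau)\ge\eta(T-\tau)-O(1),\qquad\sigma\le\tau\le T,\tag{8}$$

$$\log L_\sigma\ge-\Gamma T+\kappa(j+D_\sigma)-O(1).\tag{9}$$

**Proof** We first note that $W_t\le d_\sigma\le W_t+O(1)$. For $\sigma>0$, the upper bound follows from $d_{\sigma-1}<W_{t+1}$ and the boundedness of the steps. For $\sigma=0$, it follows from $d_0=0$ and $W_T\ge-K$.

Suppose that by time $\tau$ there have been $i'$ slack trials, and that $Y_1,\dots,Y_l$ are unused. Then $l\ge i'+T-\tau$. The total progress so far is

$$W_t-W_l+W_{i'}'\le d_\sigma-(\xi-\eta)l+(\xi'+\eta)i'+2K\le d_\sigma-\eta(T-\tau)+2K.$$

By $\mathcal E_3$, each coin contributes at least $-K'$. Hence the joint progress of one coin in $B$ and one in $G$ exceeds this bound by at most $nK'$. These two coins were at least $d_\sigma$ apart at the switch, which proves (8).

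By (8), lowering the final scores in $G$ by a constant puts them below all scores in $B$. Therefore $g\ge S_G(T)-O(1)$, and

$$\log L_\sigma\ge\log\frac{\mathbf P_G(H_\sigma)}{Q_\sigma(H_\sigma)}-O(1).$$

The first $\sigma$ trials contribute $S_G(\sigma)-aZ_\sigma-\Gamma\sigma$ to this log-likelihood ratio. By (6) and $\mathcal E_2$, the tight trials contribute

$$u(W_t-W_j)-\Gamma(t-j)\ge ud_\sigma-\Gamma t+(\rho-\eta)j-O(1).$$

In the same way, the slack trials contribute at least $-(\rho'+\eta)j-K$. Trials in $R$ contribute zero. Since $\rho-\rho'\ge3\eta$,

$$\log L_\sigma\ge-\Gamma T+\eta j+\big[S_G(\sigma)+ud_\sigma-aZ_\sigma\big]-O(1).$$

The bracket is a linear form in the ranked scores at time $\sigma$. Its first $k$ coefficients are nonpositive, because $u\le a$, so these terms are at least $-kK$ in total on $\mathcal E_1$. The other coefficients are

$$1-u-a,\quad\underbrace{1-a,\dots,1-a}_{m-1},\quad\underbrace{-a,\dots,-a}_{n-k-m}.$$

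By (5), they add up to zero, and every proper initial sum is at least $\min\{1-u-a,a\}>0$. Summation by parts bounds their contribution below by $\min\{1-u-a,a\}D_\sigma$. This proves (9). □

Taking $\omega_\tau=1/(T+1)$ in (7) now proves (b).

*Better weights for $k=1$.* We call certain times in a history *marked*. If $B$ is slack, all times are marked. If $B$ is tight, we mark time 0 and every time at which $Z_\tau-d_\tau$ changes. In the latter case, a trial of a coin that leads both before and after it is not marked. The base run then satisfies

$$W_{T-\tau}-d_\tau=W_T+Z_\tau-d_\tau,$$

so in both cases $\sigma$ is marked in $H_\sigma$.

Let $\ell_\tau=1+\lfloor D_\tau\rfloor$. For a marked $\tau$, let $\nu_\tau$ count the marked times $\tau'\ge\tau$ with $\ell_{\tau'}=\ell_\tau$, and put

$$\omega_\tau=\frac1{3\ell_\tau^2\nu_\tau^2}.$$

Put $\omega_\tau=0$ at other times. Distinct marked times have distinct pairs $(\ell_\tau,\nu_\tau)$, so $\sum_\tau\omega_\tau\le(\pi^2/6)^2/3<1$.

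We claim that $\nu_\sigma=O(\ell_\sigma+j)$ in $H_\sigma$, on $\mathcal E$. After the switch, a coin in $R$ moves by at most $hj$, and a coin in $G$ falls by at most $K'$. By (8), the coin in $B$ therefore leads at all but the last $O(1+j)$ times. Discard those times, and the $j$ trials that are not tight. Every remaining marked time $\tau>\sigma$ is a trial in $G$. If it is the $i$th trial in $G$ since the switch, some coin in $G$ has been tried at least $i/m$ times. By $\mathcal E_3$, and since $R$ is nonempty,

$$S_{(2)}(\tau)\ge S_{(n)}(\sigma)+\eta i/m-K',\qquad S_{(n)}(\tau)\le S_{(n)}(\sigma)+hj.$$

So $\ell_\tau=\ell_\sigma$ forces $i=O(\ell_\sigma+j)$, which proves the claim.

Together with (9), the claim shows that on $\mathcal E$,

$$\omega_\sigma(H_\sigma)L_\sigma\ge c_1e^{-\Gamma T}\frac{e^{\kappa(\ell_\sigma+j)}}{(\ell_\sigma+j)^4}\ge c_2e^{-\Gamma T},$$

for positive constants $c_1,c_2$. Part (a) follows from (7) and Lemma 5. □

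## 4. A Matching Upper Bound

We now take $k=r=1$. The policy in Table 1 is stated for general $k$, for later use. Its sampling rule does not depend on $m$, $r$, or $T$.

| **Input:** the biases $p_0,p_1$, the budget $T$, and the number $k$. |
|:--|
| 1. Set $w=k$ if $p_0+p_1\ge1$, and $w=k+1$ otherwise. |
| 2. Repeat $T$ times: try the coin of rank $w$, and update the ranking. |
| 3. Select the $k$ highest ranked coins. |

Table 1: The rank policy.

### 4.1 The Rank Policy

**Theorem 7** *For $k=r=1$, the policy in Table 1 has error probability $O(e^{-\Gamma T})$.*

**Proof** We begin with a deterministic property, valid for every rank $w$.

**Lemma 8** *Suppose that the coin of rank $w$ is always tried. The scores $S_{(i)}$ with $i>w$ are nonpositive, nonincreasing in time, and within $h$ of each other. Just after one of them changes, $S_{(w)}-S_{(n)}\le h$. Symmetrically, the scores $S_{(i)}$ with $i<w$ are nonnegative, nondecreasing, and within $h$ of each other. Just after one of them changes, $S_{(1)}-S_{(w)}\le h$.*

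**Proof** The lower scores change only when the tried coin falls below the current value $y$ of $S_{(w+1)}$, and then they can only decrease. The tried coin lands in $[y-h,y]$. By induction, this interval contains all the lower scores. The argument for the upper scores is the same. □

By Lemma 2, it suffices to bound $\mathbf E_0[e^g]$. Write $U=S_{(1)}(T)$, $x=S_{(2)}(T)$, and $V=S_{(n)}(T)$.

If $p_0+p_1\ge1$, then $u=a$, and (2) gives $na\le m$. Since $V\le0$,

$$g\le mV+mh\le naV+mh\le aZ_T+mh.$$

The result follows from (3).

Suppose that $p_0+p_1<1$, so that $u=1-b<a$ and $s^*>1/2$. By Lemma 8,

$$g=x+(m-1)V+O(1),\qquad Z_T=U+x+(n-2)V+O(1).$$

If $\Gamma=C$, then (2) reads $(n-2)s^*\le m-1$. Using $x\le U$, we get

$$g-s^*Z_T\le-(2s^*-1)U+\big(m-1-(n-2)s^*\big)V+O(1).\tag{10}$$

The first two terms are nonpositive (the second vanishes if $n=2$), and (3) applies again.

It remains to treat $\Gamma<C$. Here $n\ge3$ and $(n-1)a=m-1+b$. Let $\sigma$ be the last time at which one of $S_{(3)},\dots,S_{(n)}$ changes, or 0 if there is none. Let $U'=S_{(1)}(\sigma)$, so that $0\le U'\le U$. Lemma 8 gives

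$$Z_\sigma=U'+(n-1)V+O(1),\qquad Z_T-Z_\sigma=U-U'+x-V+O(1).$$

It follows that

$$aZ_\sigma+b(Z_T-Z_\sigma)-g\ge(a-u)U+u(U-x)-O(1).$$

Define $F_\tau=Z_\tau/(n-1)+Z_T-Z_\tau$. The same two identities give $|F_\sigma|\le2U+(U-x)+O(1)$. Hence, for a constant $\kappa>0$,

$$g\le aZ_\sigma+b(Z_T-Z_\sigma)-\kappa|F_\sigma|+O(1).\tag{11}$$

Let $\mathbf E^{(\tau)}$ denote expectation when the first $\tau$ scores have law $\mu_a$ and the others have law $\mu_b$. Summing over the possible values of $\sigma$ and changing measure, we obtain

$$\mathbf E_0[e^g]\le O(e^{-\Gamma T})\sum_{\tau=0}^T\mathbf E^{(\tau)}\big[e^{-\kappa|F_\tau|}\big].$$

We show that this sum is bounded. We may assume that $T\ge2$. The means

$$M_\tau=\mathbf E^{(\tau)}[F_\tau]=\frac{\tau\Lambda'(a)}{n-1}+(T-\tau)\Lambda'(b)$$

form an arithmetic progression whose step is a nonzero constant.

Split the $T$ independent terms of $F_\tau$ into two halves. The sum $F'$ of either half contains at least $T/6$ identically distributed two-valued terms. The corresponding binomial probabilities are $O(T^{-1/2})$, so $\sup_y\mathbf E^{(\tau)}[e^{-\kappa|y+F'|}]=O(T^{-1/2})$.

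If $|F_\tau|\le|M_\tau|/2$, then one half deviates from its mean by at least $|M_\tau|/4$. Apply Hoeffding's inequality to that half, and the preceding bound to the other. For a constant $c>0$, this gives

$$\mathbf E^{(\tau)}\big[e^{-\kappa|F_\tau|}\big]\le e^{-\kappa|M_\tau|/2}+O(T^{-1/2})\,e^{-cM_\tau^2/T}.$$

Both terms have bounded sums over the progression. □

Combining Theorems 3 and 7, we obtain the pathwise sample complexity.

**Corollary 9** *Let $k=r=1$. If $\Gamma<C$, then*

$$T^*(\delta)=\frac1\Gamma\log\frac1\delta+O(1).$$

*If $\Gamma=C$, the same holds as $\delta\to0$ with remainder $O((\log(1/\delta))^{1/3})$.*

**Remarks:**

(a) The condition $\Gamma<C$ is equivalent to $(n-1)s^*+\min\{s^*,1-s^*\}>m$. It holds whenever $m/n<\min\{s^*,1/2\}$.

(b) For the vector in Theorem 14 of Mannor and Tsitsiklis (2004), $\Gamma=-\Lambda(1/n)$. As $\varepsilon\to0$, this is asymptotic to $8\varepsilon^2(n-1)/n^2$.

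(c) The cube root cannot be removed in general. Let $p_0+p_1<1$ and $(n-2)s^*<m-1$; for example, take $m=n-1\ge2$. Then (10) gives $g-s^*Z_T\le-\kappa(U-V)+O(1)$ for some $\kappa>0$. Lemma 8 gives $\max_\tau|Z_\tau|\le n(U-V)$. Split according to whether this maximum exceeds $T^{1/3}$, and use (4) under $\mathbf P_{s^*}$. Together with Theorem 3(c), this yields $\delta^*(T)=\exp(-CT-\Theta(T^{1/3}))$.

### 4.2 Leaving One Coin Untried

The *leader policy* always tries a coin with the highest score. The *reserve policy* runs the leader policy on coins $1,\dots,n-1$ only. At the end, it selects their leader if its score is positive, and selects the untried coin $n$ otherwise.

**Theorem 10** *Let $k=r=1$ and $p_0+p_1\le1$. The reserve policy has error probability $O(e^{-\Gamma T})$. If $p_0+p_1<1$ and $\Gamma<C$, then $-\Lambda(m/n)<\Gamma$, and the leader policy on all $n$ coins has worst-case error probability $\Omega(e^{T\Lambda(m/n)})$.*

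**Proof** The reserve policy selects a coin with the highest score, so Lemma 2 applies. If $n=2$, then $g=\min\{Z_T,0\}\le aZ_T$, and (3) suffices.

Let $n\ge3$. Let $x$ and $V$ be the highest and lowest final scores among coins $1,\dots,n-1$. Let $\sigma$ be the last time that one of their $n-2$ lowest ranked scores changes, or 0 if there is none. By Lemma 8, $V\le0$, and up to $O(1)$ terms,

$$g=\min\{x,0\}+(m-1)V,\quad Z_\sigma=(n-1)V,\quad Z_T-Z_\sigma=x-V,\quad F_\sigma=x.$$

Since $u=1-b\le b$, we have $\min\{x,0\}\le bx-u|x|$. Also $(n-1)a\le m-1+b$, by (2). So (11) holds with $\kappa=u$. If $\Gamma<C$, we conclude as in Theorem 7. If $\Gamma=C$, then $a=b$, and (3) suffices.

For the second claim, (5) gives $m=(n-1)a+u<na$. Thus $s=m/n$ satisfies $s<a<s^*$ and $-\Lambda(s)<\Gamma$. Under the leader policy, apply Lemma 8 at the last change of $S_{(n)}$. This gives $g\ge mS_{(n)}(T)\ge s\min_\tau Z_\tau-mh$. Therefore

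$$\mathbf E_0[e^g]\ge e^{T\Lambda(s)-mh}\,\mathbf E_s\big[e^{-s(Z_T-\min_\tau Z_\tau)}\big].$$

By time reversal, $Z_T-\min_\tau Z_\tau$ has the law of $\max_{\tau\le T}Z_\tau$. The walk has negative drift under $\mathbf P_s$, so the last expectation is bounded away from zero. Lemma 2 completes the proof. □

**Remark 11** For $m=1$, Cohen and Zhao (2015) show that trying the leader is asymptotically optimal for the expected number of trials when $D(\mu_1\|\mu_0)\ge D(\mu_0\|\mu_1)/(n-1)$, where $D$ is the Kullback–Leibler divergence. Letting $s\to0$ in Lemma 1 shows that this condition holds whenever $p_0+p_1<1$. For these biases and $n\ge3$, the rule that is optimal on average thus has a strictly suboptimal exponent under a pathwise budget.

## 5. Selecting Several Coins

We finally allow arbitrary $k$ and $r$. This includes producing a short list that contains a good coin ($r=1$), and finding all the good coins ($k=r=m$).

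**Theorem 12** *For all admissible $k$ and $r$, and all $T\ge2$,*

$$\log\delta^*(T)=-\Gamma T+O(\sqrt T\log T),$$

*where $\Gamma$ is defined by (2). The policy in Table 1 attains this bound.*

**Proof** We first record a symmetry. Exchange heads with tails, good with bad, and selected with unselected. The resulting problem is equivalent to the original one, and has parameters

$$(p_0',p_1',m',k',r')=(1-p_1,\ 1-p_0,\ n-m,\ n-k,\ n-k-m+r).$$

Scores change sign, $\Lambda(s)$ becomes $\Lambda(1-s)$, and $a$ is exchanged with $1-b$. The two inequalities in (2) are exchanged, so $\Gamma$ is unchanged. Rank $k+1$ becomes rank $k'$.

*Part I: the lower bound.* By the symmetry, we may assume that $\Gamma=C$, or that the first inequality in (2) is an equality. Consider the problem with $n-r+1$ coins, of which $m-r+1$ are good, in which we select $k-r+1$ coins and need one good coin. Its first inequality in (2) is the same as ours, so its exponent is also $\Gamma$.

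A policy for the original problem solves this one. Add $r-1$ simulated good coins and run it. If it selects $r-1-i$ simulated coins and succeeds, then it has selected $k-r+1+i$ real coins, of which at least $i+1$ are good. Dropping any $i$ of them leaves a good coin. The lower bound now follows from parts (b) and (c) of Theorem 3.

*Part II: the upper bound.* By the symmetry, we may assume that $p_0+p_1\ge1$, so that $w=k$ and $u=a$. Theorem 7 covers $k=1$. For $k\ge2$, let $U=S_{(1)}(T)\ge0$ and $V=S_{(n)}(T)\le0$. By Lemma 8,

$$g=(r-1)U+(m-r+1)V+O(1),\qquad Z_T\ge(k-1)U+(n-k+1)V-O(1).$$

The inequalities (2) say that $(n-k+1)a\le m-r+1$ and $r-1-(k-1)a\le k(b-a)$. Hence

$$g\le aZ_T+(b-a)kU+O(1).\tag{12}$$

Call a time a *record* if $S_{(1)}$ increases at that time to a value above $\sqrt T+3h$. At a record, the top $k$ scores are within $h$ of each other. Divide the records into maximal consecutive groups during which the lowest $n-k$ ranked scores do not change. From the first to the last record of a group, the increment of $Z$ is $k$ times that of $S_{(1)}$, up to $O(1)$.

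Between two groups, $S_{(k)}$ must fall from above $\sqrt T+2h$ to at most $h$. This takes at least $\sqrt T/h$ trials, so there are $N\le h\sqrt T+1$ groups. Outside the time intervals spanned by the groups, $S_{(1)}$ gains at most $\sqrt T+3h+Nh$. Thus $kU$ is at most the total increment of $Z$ over these intervals, plus $O(\sqrt T)$. By (12),

$$g\le\sum_\tau s_\tau X_\tau+O(\sqrt T),\tag{13}$$

where $s_\tau=b$ for the trials within these intervals, and $s_\tau=a$ otherwise. There are $e^{O(\sqrt T\log T)}$ such sequences. Summing (3) over them and applying Lemma 2 completes the proof. □

For example, if $p_0+p_1=1$, the exponent for finding all the good coins is $-\Lambda\big(1/(1+\max\{m,n-m\})\big)$.

**Remark 13** The exponent $\Gamma$ remains the minimax exponent if we only know that the $m$ good coins have biases at least $p_1$, and that the others have biases at most $p_0$. The lower bound is inherited. For the upper bound, the proofs of Theorems 7 and 12 show that (13) holds on every sample path, for one of $e^{o(T)}$ fixed sequences in $\{a,b\}^T$. Let $\chi_\tau$ indicate that trial $\tau$ uses a good coin. By Lemma 2, an error implies $\sum_\tau(s_\tau-\chi_\tau)X_\tau\ge-O(\sqrt T)$ for one of these sequences. The conditional mean of $e^{(s_\tau-\chi_\tau)X_\tau}$ equals $e^{-\Gamma}$ at the biases $p_0,p_1$. It can only decrease when good coins improve or bad coins worsen. Markov's inequality and the union bound give the claim.

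## 6. Concluding Remarks

We have determined the leading constant of the pathwise sample complexity for every permutation problem with two biases. For selecting one coin with $\Gamma<C$, the rank policy is within a bounded number of trials of the optimum at every confidence level. This bound depends on the instance, and we have not tried to make it uniform.

The second-order term remains open in general when $\Gamma=C$ or $k>1$. So does the exact exponent for vectors with three or more distinct biases. For other reward distributions, the main issue is Lemma 1. The graphs of $\Lambda(s)$ and $\Lambda(1-s)$ may then cross inside $(0,1/2)$, and we do not know whether sampling a fixed rank remains optimal.
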